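# Pricing a Pool Without a Clock: Unknown Horizon and Unknown Monitoring Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, unit-demand customers check the price at Poisson rate $\lambda$ during a season of length $T$, and leave once they buy. The optimal non-adaptive policy is a markdown. With $k$ valuations, not knowing the demand costs a factor $k$. We ask what it costs to know the demand but not the **clock**, that is, $T$ or $\lambda$.

The optimal revenue depends only on $\lambda T$, yet the two answers are very different. The optimal deterministic competitive ratio is $(1+o(1))\ln k/\ln\ln k$ for an unknown rate, $(1+o(1))(3k/\ln k)^{1/3}$ for an unknown horizon, and $\Theta(\sqrt k)$ when both are unknown. With an unknown horizon, markdowns are polynomially suboptimal, but a *single* price increase is enough, up to a constant factor, on every pool. Randomization lowers the last two ratios to $\Theta(\ln k)$, which is tight.

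## 1 Introduction

Suppose a store launches a jacket that has just come into fashion. Market research tells the store what its customers are willing to pay. It does not tell the store how long the fashion will last, or how often the customers will look. How should the prices be scheduled?

With a stream of i.i.d. customers and unlimited supply, the question is empty, since the monopoly price is optimal for every horizon and arrival rate. It becomes meaningful in the pool model of [Anonymous, 2024, Cui et al., 2023]. There, a short season calls for the monopoly price, while a long season calls for a slow descent from the top. The seller cannot simply try one plan and then the other, because time spent at a low price permanently removes customers who would have paid more.

In this paper we determine the cost of this conflict and find policies that attain it.

### 1.1 Our contribution

The table lists the optimal competitive ratios of non-adaptive policies, for pools with at most $k$ valuations.

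| Unknown | Deterministic | Randomized |
|---|---|---|
| Horizon $T$ | $(1+o(1))(3k/\ln k)^{1/3}$ | $\Theta(\ln k)$ |
| Rate $\lambda$ | $(1+o(1))\ln k/\ln\ln k$ | $(1+o(1))\ln k/\ln\ln k$ |
| Both | $\Theta(\sqrt k)$ | $\Theta(\ln k)$ |

1. **Unknown Horizon.**

   a) **One Markup Suffices.** On every pool, a policy that raises the price at most once comes within a factor 22 of the best deterministic ratio for that pool. It is an introductory sale followed by a markdown; see Theorem 4.1.

   b) **The Sharp Ratio.** Such a policy attains $(1+o(1))(3k/\ln k)^{1/3}$, and further markups do not improve the leading constant; see Theorems 4.2 and 4.3.

   c) **One Markup Is Necessary.** The optimal ratio of markdown policies is $(1+o(1))\sqrt k$; see Theorem 4.4.

2. **Unknown Rate.** Here a markdown is asymptotically optimal, even among randomized policies; see Theorem 5.1. If the horizon is also unknown, the deterministic ratio is $\Theta(\sqrt k)$; see Theorem 6.1.

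3. **Randomized and Adaptive Policies.** A randomized policy that knows neither parameter is $O(\ln k)$-competitive. This order cannot be improved even by an adaptive policy that knows $\lambda$; see Theorems 7.1 and 7.2.

Up to a factor $2+o(1)$, the table also holds with $k$ replaced by $\log_2\rho$, where $\rho$ is the ratio of the highest to the lowest valuation; see Section 3.2.

### 1.2 Related Work

**Pricing in the pool model.** The model and the optimality of markdowns are due to [Anonymous, 2024] and its later version [Cui et al., 2023]. The latter also proves that markdown revenue is concave in the times spent at each price. For unknown demand, they obtain the optimal ratios $k$ and $1+\ln\rho$, with a schedule that uses $T$ but not $\lambda$. To our knowledge, the best guarantees previously available for our problems were of order $k$, from that schedule or from a fixed price.

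**Horizon uncertainty.** [Balseiro et al., 2022] study resource allocation for an i.i.d. stream whose length lies in a known window. They obtain nearly tight ratios that are logarithmic in the ratio of the window's endpoints. Their difficulty is pacing a limited resource. Our supply is unlimited, and the difficulty lies in the order of the prices.

**Incremental maximization.** [Bernstein et al., 2017] obtain constant ratios for an unknown cardinality budget by concatenating optimal solutions of geometrically growing size. We also combine optima at geometric scales, and our hard pools resemble their regions of decreasing density. In their setting an early choice never lowers the value of a later solution. In a pool it does, and constant ratios are impossible.

## 2 Formulation

A *pool* has $n_i$ customers of *type* $i$ with valuation $v_i$, where $v_1>\dots>v_k>0$. Each customer observes the price at the times of an independent Poisson process of rate $\lambda$. She buys at the first observed price that is at most her valuation, and then leaves. Supply is unlimited and selling stops at time $T$.

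### 2.1 Policies, Revenue, and Benchmarks

A *policy* is a measurable map $\pi:(0,\infty)\to\{v_1,\dots,v_k\}$. It is a *markdown* if it is non-increasing. A *randomized policy* is a distribution over policies. The *exposure* $A_i(t)$ is the amount of time in $(0,t]$ during which the price is at most $v_i$. The expected revenue is

$$\mathrm{Rev}_\lambda(\pi,T)=\int_0^T\lambda\,\pi(t)\sum_{i:\,v_i\ge\pi(t)}n_ie^{-\lambda A_i(t)}\,dt.\tag{1}$$

We omit the subscript when $\lambda=1$. The word "earns" always refers to expected revenue.

As in [Anonymous, 2024], the benchmark is the best non-adaptive policy that knows the whole instance. By rescaling time, its revenue is a function $V(\lambda T)$.

Our policies may depend on the pool and on whichever of $\lambda,T$ is known. A policy is *$c$-competitive* if it earns at least $V(\lambda T)/c$ for all values of the unknown parameters. The *optimal ratio* is the infimum of those $c$ for which every pool with at most $k$ types has a $c$-competitive policy.

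We write
$$M=\max_j v_j\sum_{i\le j}n_i,\qquad W=\sum_i n_iv_i\le kM,$$
and call a price attaining $M$ the *monopoly price*.

## 3 Preliminaries

### 3.1 Known Horizon and Rate

A *segment* is a policy on a bounded interval. When it is used as a policy, it continues at its last price. Its *dwell vector* $\tau$ lists the time spent at each price, and $\tau[u,v]$ is the total time at prices in $[u,v]$. Define

$$R(\tau)=\sum_i n_i\int_0^{v_i}\bigl(1-e^{-\tau[u,v_i]}\bigr)\,du .$$

This function is smooth, non-decreasing, concave and subadditive. In particular, $R(\alpha\tau)\ge\min\{1,\alpha\}R(\tau)$. The following restates the monotonicity result of [Anonymous, 2024].

**Lemma 3.1** (Revenue of a Segment). *A segment with dwell vector $\tau$ earns at most $R(\lambda\tau)$, with equality for a markdown.*

*Proof.* A type-$i$ customer pays at least $u>0$ only if she sees a price in $[u,v_i]$. Under a markdown the converse also holds. □

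Thus $V(x)=\max\{R(\tau):\sum_j\tau_j=x\}$. This function is concave and non-decreasing. Using the monopoly price, the uniform dwell vector, and (1), we get

$$\max\{M(1-e^{-x}),\,W(1-e^{-x/k})\}\le V(x)\le\min\{Mx,W\}.\tag{2}$$

For the rest of this subsection let $\lambda=1$. We use three ways of editing a policy.

- **(E1)** Deleting a set of times and closing the gaps does not lower the revenue earned at the remaining times, because exposures only fall.
- **(E2)** Sorting a time interval into decreasing price order does not lower its revenue or change the revenue outside it. This is Lemma 3.1 applied to the expected numbers of surviving customers.
- **(E3)** Inserting a prefix of length $s$ multiplies the revenue of what follows by at least $e^{-s}$.

Let $\sigma_y$ be an optimal markdown for horizon $y$.

**Lemma 3.2** (Marginal Value of Time). *$V$ is differentiable. For $y>0$ and $\theta=V'(y)$:*

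*(a) every time interval of length $t$ in $\sigma_y$ earns at least $\theta t$;*

*(b) $W\le V(y)+k\theta$ and $\theta\ge Me^{-y}$.*

*Proof.* Let $\tau$ be the dwell vector of $\sigma_y$. The smooth function $x\mapsto R(x\tau/y)$ lies below the concave function $V$ and touches it at $y$. Hence $V$ is differentiable at $y$.

For (a), deleting the interval leaves a segment of length $y-t$. By (E1), the interval earns at least $V(y)-V(y-t)\ge\theta t$.

For (b), the inequality $R(\tau+\delta e_j)\le V(y+\delta)$ for $\delta>0$ gives
$$\theta\ge\partial_jR(\tau)=\sum_{i\le j}n_i\int_0^{v_j}e^{-\tau[u,v_i]}\,du .$$
Keeping the term $i=j$ and summing over $j$ gives $k\theta\ge W-V(y)$. Taking $v_j$ to be the monopoly price gives $\theta\ge Me^{-y}$. □

By (2), $V'$ decreases continuously from $M$ to $0$. For each $\theta\in(0,M)$, fix $y$ with $V'(y)=\theta$, and write $\sigma(\theta)=\sigma_y$ and $U(\theta)=V(y)$. Lemma 3.2 and concavity give, for all $T$,

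$$\mathrm{Rev}(\sigma(\theta),T)\ge\min\{\theta T,U(\theta)\},\qquad V(T)\le U(\theta)+\theta T,\qquad W\le U(\theta)+k\theta.\tag{3}$$

The next lemma is the classical rising-sun argument.

**Lemma 3.3** (Trimming). *Let a segment of length $s$ earn $g$, and let $\eta\in(0,1)$. After a suitable prefix is deleted, the rest earns at least $(1-\eta)g$ in total, and at least $\eta gt/s$ by each time $t$ up to its end.*

*Proof.* Let $f$ be the cumulative revenue, and let $t_0$ minimize $f(t)-\eta gt/s$ on $[0,s]$. Then $f(t_0)\le\eta g$ and $f(t_0+t)-f(t_0)\ge\eta gt/s$. Delete $[0,t_0]$ and apply (E1). □

### 3.2 Hard Pools

All our impossibility results use weighted versions of the equal-revenue distribution. Take rational weights $0<w_1\le\dots\le w_k$ and an integer $q\ge2$. The *ladder* with these weights has
$$v_i=q^{-i}/N,\qquad n_i=Nw_iq^i,$$
where $N$ makes every $n_i$ an integer. Thus $n_iv_i=w_i$, and lower valuations carry larger weights. For a policy that posts $v_{j(t)}$ at time $t$, define

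$$r_\lambda(T)=\int_0^T\lambda\,w_{j(t)}\,e^{-\lambda A_{j(t)}(t)}\,dt .$$

**Lemma 3.4** (Ladders). *On a ladder:*

*(a) $\mathrm{Rev}_\lambda(\pi,T)\le\frac q{q-1}\,r_\lambda(T)$;*

*(b) the time spent at $v_j$ after time $t_0$ contributes at most $w_je^{-\lambda A_j(t_0)}$ to $r_\lambda$;*

*(c) if $m$ types have weight $w$, then $V(x)\ge mw(1-e^{-x/m})$.*

*Proof.* For $i\le j$ we have $A_i\ge A_j$ and $n_iv_j\le w_jq^{i-j}$, which gives (a). Part (b) holds because $A_j$ grows at unit speed while $v_j$ is posted. For (c), split the time equally among the $m$ prices. □

Call a policy *$d$-good* if $r_\lambda(T)\ge V(\lambda T)/d$ for all values of the unknown parameters. For a randomized policy we use $\mathbb E\,r_\lambda(T)$. If no policy is $d$-good, then every policy has ratio at least $d(q-1)/q$. Our arguments hold for every $q$, so letting $q\to\infty$ shows that the optimal ratio is at least $d$.

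**Dependence on the price range.** Taking $q=2$ gives $\rho=2^{k-1}$ and loses a factor 2 in the impossibility results.

Conversely, given any pool, keep its lowest valuation. Then repeatedly keep the smallest valuation that is at least twice the last one kept, and round all valuations down to kept ones. At most $1+\log_2\rho$ types remain. Rounding the prices of an optimal markdown in the same way shows that $V$ falls by at most half. A policy that uses only kept prices earns the same on both pools. Hence every guarantee transfers with a loss of at most 2.

## 4 Unknown Horizon

Here $\lambda$ is known, so we set $\lambda=1$. We begin with the structural result that replaces price monotonicity.

**Theorem 4.1** (One Markup Suffices). *If a pool has a $c$-competitive policy, then it has a $22c$-competitive policy that raises the price at most once.*

The idea is that a competitive policy can return to high valuations with significant profit only after spending $O(\ln c)$ time below them. So brief a visit to low prices can be moved to the start.

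*Proof.* Let $\pi$ be $c$-competitive. Set $t_{-1}=0$. Let $t_j$ be the first time at which $\mathrm{Rev}(\pi,t_j)=2^jM$, for the finitely many $j\ge0$ for which it exists. *Phase* $j$ is $(t_{j-1},t_j]$. It earns $g_0=M$ if $j=0$, and $g_j=2^{j-1}M$ otherwise.

Let $p_j$ be a median price of phase $j$. That is, at least $g_j/2$ is earned at prices $\ge p_j$, and at least $g_j/2$ at prices $\le p_j$. Say that phase $j\ge1$ *returns* if it earns at least $g_j/4$ from customers with valuation $\ge p_{j-1}$. Let $h$ be the last phase that returns, with $h=0$ if there is none.

Let $B_h$ be the part of phase $h$ with prices $\ge p_h$. For $j>h$, let $B_j$ be the part of phase $j$ with prices in $[p_j,p_{j-1})$. A phase $j>h$ earns less than $g_j/4$ at prices $\ge p_{j-1}$, so $p_j<p_{j-1}$. Hence every $B_j$ earns at least $g_j/4$, and the sorted parts $B_h,B_{h+1},\dots$ concatenate to a markdown $B$. If there are no phases, $B$ is empty.

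*Case $h=0$.* Post the monopoly price for one unit of time, then run $B$. For $T\le1$ the ratio is at most $e/(e-1)$.

For $T>1$, let $j\ge-1$ be largest with $t_j\le T-1$. Since $\pi$ earns at rate at most $M$,
$$V(T)\le c\,\mathrm{Rev}(\pi,T)\le c(1+2^{j+1})M.$$
By (E1)–(E3), the new policy earns $(1-1/e)M$, plus at least $2^{j-2}M/e$ if $j\ge0$. Its ratio is at most $8ec<22c$.

*Case $h\ge1$.* Let $L$ be the part of phase $h-1$ with prices $\le p_{h-1}$, and let $s$ be its length. Valuations $\ge p_{h-1}$ enter phase $h$ with exposure at least $s$. Since this phase returns,
$$2^{h-3}M\le e^{-s}V(t_h)\le e^{-s}c\,2^hM.$$
Therefore $s\le\ln(8c)$.

Sort $L$, trim it with $\eta=1/2$, and follow it by $B$. The part $L$ earned at least $g_{h-1}/2\ge\max\{M/2,\,2^{h-3}M\}$. So by time $T$ the new policy earns at least
$$\min\Bigl\{\frac{MT}{4\ln(8c)},\;2^{h-4}M\Bigr\}.$$
For $T<t_h$ we have $V(T)\le\min\{MT,\,c2^hM\}$, so the ratio is at most $16c$.

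For $T\ge t_h$, let $j$ be largest with $t_j\le T$. The new policy has completed $B_j$, which earns at least $2^{j-3}M$ by (E1) and (E2). Since $V(T)\le c2^{j+1}M$, the ratio is again at most $16c$. □

### 4.1 The Optimal Competitive Ratio

In this subsection $c$ is defined by $c^3\ln c=k$, so that $c=(1+o(1))(3k/\ln k)^{1/3}$.

**Theorem 4.2** (Guarantee for an Unknown Horizon). *Every pool has a $(1+o(1))c$-competitive policy that raises the price at most once.*

*Proof.* Fix $\varepsilon\in(0,1/4)$, and let $k$ be large in terms of $\varepsilon$. Below, $K$ denotes a factor $1+O(\varepsilon)$ that may change from line to line. Put
$$s=(1-\varepsilon)\ln c,\qquad \mu=V(s)/s,\qquad H=U(\mu/c).$$
Then $M/(2s)\le\mu\le M$. By (3) and the definition of $c$,

$$V(T)\le H+\frac{\mu T}c,\qquad W\le H+\frac{k\mu}c,\qquad \frac{k\mu}{c^2}=\frac{cV(s)}{1-\varepsilon}.\tag{4}$$

Let $P(\theta)$ post the monopoly price for time $\varepsilon$ and then run $\sigma(\theta)$. By (E3), (3) and $\theta\le M$,
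$$\mathrm{Rev}(P(\theta),T)\ge e^{-\varepsilon}\max\bigl\{M\min\{T,\varepsilon\},\ \min\{\theta T,U(\theta)\}\bigr\}.$$
The first term gives ratio $e^\varepsilon c$ whenever $V(T)\le\varepsilon cM$. Call the other horizons *long*. A long horizon has $T>\varepsilon c\ge s$, so $V(T)\le\mu T$ by concavity.

*Case 1: $H\ge W/c$.* Use $P(\mu/c)$. For long $T$ we have $\min\{\mu T/c,H\}\ge V(T)/c$.

*Case 2: $H\le\varepsilon^2cM$.* Use $P(\theta)$ with $\theta=\mu/c^2$. For long $T$ we have $H\le\varepsilon V(T)$, so (4) gives $\theta T\ge(1-\varepsilon)V(T)/c$. By (3), $V(s)\le U(\theta)+V(s)/c^2$, so $V(s)\le KU(\theta)$. Hence
$$W\le U(\theta)+k\mu/c^2\le Kc\,U(\theta).$$
Thus both $\theta T$ and $U(\theta)$ are at least $V(T)/(Kc)$.

*Case 3: $\varepsilon^2cM<H<W/c$.* From $cH<W\le H+k\mu/c$ and (4), we get $H\le KcV(s)$. We also have $W>\varepsilon^2c^2\mu$.

Let $\theta=W/(2k)$, so that $U(\theta)\ge W/2$ by (3). Run $\sigma_s$, trimmed with $\eta=\varepsilon$, and then run $\sigma(\theta)$. For $T\le s$ this earns at least $\varepsilon\mu T\ge MT/c\ge V(T)/c$.

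Since $e^{-s}=c^{\varepsilon-1}$, for large $k$ we have
$$e^{-s}\theta\ge\frac{\varepsilon^2c^{\varepsilon}}{2\ln c}\cdot\frac{\mu}{c^2}\ge\frac\mu{c^2},\qquad e^{-s}U(\theta)\ge\frac Wc .$$
So for $T\ge s$ the policy earns at least
$$(1-\varepsilon)V(s)+\min\Bigl\{\frac{\mu(T-s)}{c^2},\ \frac Wc\Bigr\}.$$
On the other hand, $V(T)\le W$, and (4) gives $V(T)\le KcV(s)+\mu(T-s)/c$. The ratio is at most $Kc$.

Letting $\varepsilon\to0$ completes the proof. □

**Theorem 4.3** (Optimality). *There are pools with $k$ types on which every policy has ratio at least $(1-o(1))c$.*

The pool has about $c\ln c$ heavy types at the bottom and many light types above them. Short horizons force the seller to spend time $\ln c$ at the bottom. This leaves only a $1/c$ fraction of the light types, on which long horizons depend.

*Proof.* Fix a rational $\varepsilon\in(0,1/4)$ and let $k\to\infty$. Put
$$d=\lfloor(1-2\varepsilon)c\rfloor,\qquad m=\lceil(1+3\varepsilon)\,d\ln d\rceil,\qquad w=(1-2\varepsilon)/d .$$
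Take the ladder whose lowest $m$ types have weight 1 and whose other types have weight $w$. Suppose some policy is $d$-good. Let $a(t)$ be the time it has spent at the lowest $m$ prices by time $t$. Every light type has exposure at least $a(t)$, so

$$\frac{m(1-e^{-T/m})}{d}\le r(T)\le a(T)+w\int_0^Te^{-a(t)}\,dt.\tag{5}$$

For $T\le\varepsilon m$, the left side is at least $(1-\varepsilon)T/d$ and the last term is at most $wT$. Hence $a(T)\ge\varepsilon T/d$ in this range. With $T_1=m\ln(1/\varepsilon)$, it follows that
$$w\int_0^{T_1}e^{-a(t)}\,dt\le\frac1\varepsilon+\frac{T_1}{d}\,e^{-\varepsilon^2m/d}=O(1).$$
Now (5) at $T_1$ gives $a(T_1)\ge(1-\varepsilon)m/d-O(1)\ge(1+\varepsilon)\ln d$.

By Lemma 3.4(b), the heavy prices contribute at most $m$ in total. The light prices contribute $O(1)$ before $T_1$ and at most $kw\,d^{-1-\varepsilon}$ after it. Since $V(\infty)=W\ge kw$,
$$kw/d\le r(\infty)\le m+O(1)+kw\,d^{-1-\varepsilon}.$$
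Therefore
$$k\le(1+o(1))\frac{1+3\varepsilon}{1-2\varepsilon}\,d^3\ln d\le(1+o(1))(1+3\varepsilon)(1-2\varepsilon)^2\,k .$$
This is a contradiction, because $(1+3\varepsilon)(1-2\varepsilon)^2<1$. □

### 4.2 Markdown Policies

**Theorem 4.4** (Cost of Monotonicity). *For an unknown horizon, the optimal ratio of markdown policies is $(1+o(1))\sqrt k$.*

*Proof.* Use $\sigma(\theta)$ with $\theta=M/\sqrt k$. By (2) and Lemma 3.2(b), $U(\theta)\ge M-\theta$. By (3), the ratio is at most
$$\max\{M/\theta,\ W/U(\theta)\}\le1+k/(\sqrt k-1).$$

Conversely, let $d$ be the largest integer with $d(d+1)<k$. Take the ladder whose lowest type has weight 1 and whose other types have weight $w=1/(d+1)$. A markdown that starts above $v_k$ has $r(T)\le wT<(1-e^{-T})/d$ for small $T$. Any other markdown posts $v_k$ forever, so $r(\infty)\le1<kw/d$. Neither is $d$-good. □

## 5 Unknown Rate

Now $T$ is known, so we set $T=1$. The seller can merge the plans for several rates into one markdown, and this removes the conflict over order.

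**Theorem 5.1** (Optimal Ratio for an Unknown Rate). *The optimal ratio is $(1+o(1))\ln k/\ln\ln k$, for both deterministic and randomized policies. A deterministic markdown attains it.*

*Proof.* Let $J\ge2$ be least with $J^{J-1}\ge k$, so that $J=(1+o(1))\ln k/\ln\ln k$. For $1\le j<J$, let $x_j$ solve $V(x_j)=J^{j-1}M$ whenever a solution exists, and let $\tau^j$ be an optimal dwell vector for $x_j$. Use the markdown with dwell vector $\sum_j\tau^j/(Jx_j)$, with the remaining time added at the monopoly price. This remaining time is at least $1/J$.

If $V(\lambda)\le M$, the policy earns at least
$$M(1-e^{-\lambda/J})\ge\frac{M\min\{\lambda,1\}}{J+1}\ge\frac{V(\lambda)}{J+1}.$$
Otherwise $V(x_j)<V(\lambda)\le JV(x_j)$ for some $j<J$, since $W\le kM$. Then $\lambda>x_j$, so $\lambda V(x_j)/x_j\ge V(\lambda)$ by concavity. The policy earns at least
$$R\Bigl(\frac{\lambda\tau^j}{Jx_j}\Bigr)\ge\min\Bigl\{1,\frac\lambda{Jx_j}\Bigr\}V(x_j)\ge\frac{V(\lambda)}J .$$

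For the converse, take any large $J$ and let $b=\lceil\ln J\rceil$. Build a ladder from blocks $j=1,\dots,J$, in increasing order of price. Block $j$ has $m_j=(b^3J)^j$ types of weight $b^{-j}$, so its total weight is $W_j=(b^2J)^j$. At the rate $\lambda_j=m_j/b$, Lemma 3.4(c) gives $V(\lambda_j)\ge W_j/(b+1)$.

Suppose a randomized policy spends expected time $a_i$ in block $i$, so that $\sum_ia_i=1$. Then
$$\mathbb E\,r_{\lambda_j}(1)\le\sum_{i<j}W_i+\lambda_j\sum_{i\ge j}a_ib^{-i}\le\frac{W_j}b\Bigl(\frac2{bJ}+\sum_{i\ge j}a_ib^{j-i}\Bigr).$$
Dividing by $V(\lambda_j)$ and summing,
$$\sum_{j=1}^J\frac{\mathbb E\,r_{\lambda_j}(1)}{V(\lambda_j)}\le\Bigl(1+\frac1b\Bigr)\Bigl(\frac2b+\frac b{b-1}\Bigr)=1+o(1).$$
So some term is at most $(1+o(1))/J$. The ladder has at most $2(b^3J)^J$ types, which permits $J=(1-o(1))\ln k/\ln\ln k$. □

## 6 Unknown Horizon and Rate

With both parameters unknown, the seller has no unit of time. Our policies here and in Section 7 repeat a markdown at geometrically spaced time scales. Their price changes accumulate only at time 0. We write $\gtrsim$ and $\lesssim$ for inequalities up to universal constants.

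**Theorem 6.1** (Optimal Ratio Without a Clock). *If $\lambda$ and $T$ are both unknown, the optimal deterministic ratio is $\Theta(\sqrt k)$.*

*Proof. Impossibility.* For an integer $d$, take the ladder whose lowest type has weight 1 and whose other types have weight $w=1/(2d)$. Suppose a $d$-good policy spends time $a(T)$ at $v_k$ by time $T$. Then $\lambda(a(T)+wT)\ge(1-e^{-\lambda T})/d$. Letting $\lambda\to0$ gives $a(T)\ge T/(2d)$ for all $T$. At $\lambda=1$ we get
$$kw/d\le r(\infty)\le1+w\int_0^\infty e^{-t/(2d)}\,dt=2.$$
Hence $d\ge\sqrt k/2$.

*Choice of a markdown.* Let $c=\sqrt k$, where we may assume $c\ge4$. Let $\varphi(x)=\ln(1+x)+x/c$. Let $y$ maximize $V/\varphi$ on $[1,\infty)$, and let $G$ be the maximum.

By (2), for $x\le1$ we have $V(x)\le2V(1)x\le2G\varphi(x)$. Also $W\le2V(k)\lesssim Gc$. Thus $V(x)\lesssim G\min\{c,\varphi(x)\}$ for all $x$. Writing $x=\lambda T$, it suffices to find a policy with

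$$\mathrm{Rev}\gtrsim G\min\{1,\varphi(x)/c\}.\tag{6}$$

Put $\theta=V'(y)$. If $y>1$ then $\theta=G\varphi'(y)$, and if $y=1$ then $\theta\ge M/e\ge V(1)/e$. In both cases $\theta\gtrsim G(1/y+1/c)$.

Let $m=2$ if $y\le\sqrt c$, and $m=\lfloor\log_2c\rfloor$ otherwise. Put $b=c^{1/m}\ge2$ and $\Delta=V(y)/m$. In the first case $b/c\le1/y$. In the second case $b\le4$ and $V(y)\ge\frac12G\ln c$. So in both cases
$$\Delta\gtrsim G,\qquad\theta\gtrsim Gb/c.$$

*The policy.* Cut $\sigma_y$ into $m$ consecutive *pieces*, each earning $\Delta$. Divide $(0,\infty)$ into consecutive cycles $j\in\mathbb Z$. Cycle $j$ consists of *slots* $h=1,\dots,m$, of lengths $c^jb^{1-h}$. Every integer power of $b$ occurs as a slot length.

In slot $h$, post the prices of piece $h$ in decreasing order. Give each price a share of the slot proportional to what it earns in that piece.

*One slot.* Rescale time so that $\lambda=1$ and the horizon is $x$. Consider a slot $h$ of rescaled length $z$. Summing geometric series shows that it ends by time $4zc/b$. It also shows that the slots numbered $\ge h$ in earlier cycles have total length at most $4z/c$.

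The first $t\le z$ time units of the slot correspond to an initial part of the piece that earned $\Delta t/z$. By Lemma 3.2(a), their dwell vector $\nu$ is at least $\theta z/\Delta$ times the dwell vector of that part. By (E1) and concavity, $R(\nu)\ge\min\{\Delta t/z,\theta t\}$.

With probability at least $e^{-4z/c}$, a customer makes no visit in the earlier slots numbered $\ge h$. This event is independent of her visits in the current slot. On this event, every price she has seen before is at least every price in the slot. She then pays at least what she would pay facing the slot alone. So by the time the slot has run for $t$ units,

$$\mathrm{Rev}\gtrsim G\,e^{-4z/c}\,\frac t{\max\{z,\,c/b\}}.\tag{7}$$

*Three estimates.* First, every price of $\sigma_y$ earns at rate at least $\theta$ from a fresh pool. Hence $\mathrm{Rev}\ge\theta\min\{x,1\}/e\gtrsim(G/c)\min\{x,1\}$.

Second, take the longest slot with $z\le\min\{c,\,xb/(4c)\}$. It ends by time $x$, and $z\ge\min\{c/b,\,x/(4c)\}$. With $t=z$, (7) gives $\mathrm{Rev}\gtrsim G\min\{1,x/c^2\}$.

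Third, suppose $1<x\le c^2$, and put $\ell=(\ln x)/16$. Take the shortest slot with $h=1$ and $z\ge\ell$. Then $z<c\ell$, so it starts by time $4\ell\le x/2$.

- If $z\le c$, then (7) with $t=\ell$ gives $\mathrm{Rev}\gtrsim G\ell/c$.
- If $z>c$, then (7) with $t=\sqrt x/2=e^{8\ell}/2$ gives $\mathrm{Rev}\gtrsim Ge^{4\ell}/(c\ell)\gtrsim G\ell/c$.

In both cases $t\le\min\{z,x/2\}$, so this revenue is earned by time $x$.

Since $\varphi(x)\le\min\{x,1\}+\max\{\ln x,0\}+x/c$, the three estimates prove (6). □

## 7 Randomized and Adaptive Policies

A deterministic policy can be attacked at the worst point of its cycle. A random shift of the cycle prevents this.

**Theorem 7.1** (Randomized Guarantee). *Every pool has an $O(\ln k)$-competitive randomized policy that knows neither $\lambda$ nor $T$.*

*Proof.* Let $\ell=\lceil\ln k\rceil+1$. For $0\le j<\ell$, let $\hat\tau^j$ be an optimal dwell vector for horizon $e^j$, normalized to sum to 1. Define $\sigma$ on $[0,2\ell)$ by posting $v_1$ on $[0,\ell)$ and then running the markdown with dwell vector $\sum_j\hat\tau^j$. Extend $\sigma$ periodically to $\mathbb R$, draw $\xi$ uniformly from $[0,2\ell)$, and post
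$$\pi(t)=\sigma(\ln t+\xi).$$

Let $x=\lambda T$. Since $V(e^{\ell-1})\ge(1-1/e)W$ and revenue increases with $T$, we may assume $x\le e^{\ell-1}$.

For $1\le h\le\ell$, let $\nu^h$ be the dwell vector of $\sigma$ on the window $[\ell+h-1,\ell+h)$. Let $E_h$ be the event that $\ln T+\xi$ lies in $[\ell+h,\ell+h+1)$ modulo $2\ell$. These events are disjoint, and each has probability $1/(2\ell)$.

On $E_h$, window $h$ is played within $[e^{-2}T,T]$, so its real dwell vector is at least $e^{-2}T\nu^h$. The period containing it is a markdown that starts before time $e^{-\ell}T\le1/\lambda$. By (E3) and Lemma 3.1, the revenue on $E_h$ is at least $e^{-3}R(x\nu^h)$. Subadditivity gives
$$\mathbb E\,\mathrm{Rev}\ge\frac{e^{-3}}{2\ell}\sum_hR(x\nu^h)\ge\frac{e^{-3}}{2\ell}\max_jR(x\hat\tau^j).$$

Take the least $j\ge0$ with $e^j\ge x$. Then $R(x\hat\tau^j)\ge xe^{-j}V(e^j)\ge V(x)/e$, where the case $j=0$ uses (2). □

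An *adaptive* policy may also react to past sales.

**Theorem 7.2** (Optimality). *If $\lambda$ is known and $T$ is not, there are pools with at most $k$ types on which every randomized adaptive policy has ratio $\Omega(\ln k)$.*

*Proof.* Let $\lambda=1$. Build a ladder from blocks $j=1,\dots,J$, in increasing order of price, where block $j$ has $4^j$ types of weight $2^{-j}$. We may take $J=\Omega(\ln k)$. For a deterministic policy let
$$I=\int_0^\infty t^{-1/2}\,dr(t).$$
Let $I^*$ be the supremum of $I$ over all policies. It is finite because $r'\le1$ and $r\le W$.

We claim that $I^*<12$. Given a policy, let $h$ be least such that it spends at least one unit of time in blocks $\le h$ by time $4^h$. The value $J$ qualifies, so $h$ exists. The following four parts cover the integral.

- *Blocks $<h$ before time $4^{h-1}$.* They occupy less than one unit of time, and contribute at most $\frac12\int_0^1t^{-1/2}dt=1$.
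- *Blocks $\ge h$ before time $4^h$.* They contribute at most $2^{-h}\int_0^{4^h}t^{-1/2}dt=2$.
- *Blocks $\le h$ after time $4^{h-1}$.* By Lemma 3.4(b), they contribute at most $2^{1-h}\cdot2^{h+1}=4$.
- *Blocks $>h$ after time $4^h$.* Their types have exposure at least 1 at time $4^h$. Comparing with the policy shifted back by $4^h$, they contribute at most $I^*/e$.

Thus $I^*\le7+I^*/e$, which proves the claim.

We have $V(4^j)\ge(1-1/e)2^j$ and $\sum_{j:4^j\ge t}2^{-j}\le2t^{-1/2}$. Hence every price path satisfies

$$\sum_{j=1}^J\frac{\mathrm{Rev}(\pi,4^j)}{V(4^j)}\le\frac q{q-1}\cdot\frac{2I^*}{1-1/e}<76.\tag{8}$$

It remains to allow adaptivity. Give each customer an independent unit exponential threshold, and let her buy when her type's exposure reaches it. This realizes the model under any policy. Let $Z_i(a)$ count the type-$i$ thresholds that exceed $a$.

The expected revenue of an adaptive policy is the expectation of (1) along its realized path, with $Z_i(A_i(t))$ in place of $n_ie^{-A_i(t)}$. This replacement changes the value by at most
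$$T\sum_iw_i\,\mathbb E\sup_a\bigl|Z_i(a)/n_i-e^{-a}\bigr|.$$
This bound does not depend on the policy. By the Glivenko–Cantelli theorem, it tends to 0 as the ladder's parameter $N$ grows.

So for large $N$, the sum in (8) is at most 77 for every randomized adaptive policy. Some horizon $4^j$ then has ratio at least $J/77$. □
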